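\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\app}{\mathrm{approx}(g^2_\epsilon)}

\begin{document}
\title{Simple Proofs and a Correction of Bounds for Privacy-Utility
Trade-off with Per-letter Privacy Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bounds of Zamani, Oechtering and Skoglund on the privacy-utility
trade-off under two per-letter constraints are given short, self-contained
proofs, for hidden and for observable private data. First, the Functional
Representation Lemma and its strong version are replaced by one extremal
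argument, in which an optimal random map is compared with a copy that has
been overwritten once. Next, it is shown that under the first constraint
every positive leakage permits full disclosure. This gives the lower bounds
at once. It also shows that one of the stated upper bounds is false, and we
prove that bound under the cardinality restriction it needs. Finally, under
the second constraint, the error of the linear approximation is identified
as a divergence, which gives a smaller error term without a Taylor expansion.
\end{abstract}

\section{Introduction}
In privacy mechanism design, an agent discloses a random variable (RV) $U$
that should be informative about useful data $Y$ and nearly independent of
private data $X$. The private data is either hidden from the agent or
observed by it. In \cite{perfect}, the first scenario is solved under perfect
privacy by linear programming. In \cite{secrecy}, both scenarios are treated
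under perfect privacy with the Functional Representation Lemma (FRL). In
\cite{nonzero}, the FRL and the Strong Functional Representation Lemma (SFRL)
of \cite{sfrl} are extended to allow leakage. In \cite{disclosure}, a problem
with a per-letter constraint is approximated by a linear program.

In \cite{source}, Zamani, Oechtering and Skoglund combine these tools to
bound the trade-off under two per-letter criteria; see also \cite{journal}.
Their main result, \cite[Theorem~2]{source}, concerns the first criterion,
and its companion, \cite[Theorem~3]{source}, concerns the second. The deepest
ingredient is the SFRL, which enters through \cite{nonzero}.

Several proofs of the SFRL are known. Following the greedy sampler of
\cite{harsha}, the proofs in \cite{sfrl,pointwise} select a point of a
Poisson process and bound the entropy of its index. In \cite{ring}, the ring
toss code runs rejection sampling on an infinite sequence of proposals. Its
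cost is computed with Wald's equation and then compared with mutual
information by an inequality from \cite{goc}. In \cite{optimal} and
\cite{functional}, the Poisson construction is analyzed with the Mecke and
Campbell formulas, respectively, followed by a separate bound on a
differential entropy. These recent proofs give better constants than we
need, and they are not limited to finite alphabets.

In this work, we prove the bounds of \cite{source} without any of these
results. For zero leakage, we take an optimal mechanism and perturb it once.
No infinite sequence, stopping time, point process or differential entropy
is involved, and one finite RV serves in place of both lemmas. For positive
leakage, we find the exact trade-off under the first criterion by splitting
letters.

One assertion of \cite[Theorem~2]{source} cannot be proved as printed: the
exact trade-off violates its upper bound. We prove this bound under the
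restriction $|\U|\le|\Y|$, which is used in its original derivation. All
other assertions of \cite[Theorems~2 and~3]{source} are proved as stated or
in a stronger form. We then treat the case where $X$ is a function of $Y$ and
give a numerical counterexample to the unrestricted bound.

\section{System Model and Problem Formulation}
The RVs $X$ and $Y$ have finite alphabets $\X$ and $\Y$, with $|\X|\ge2$, and
positive marginals. We write $I=I(X;Y)$. All statements hold both in bits and
in nats. A mechanism is a kernel $P_{U|X,Y}$ with a discrete output alphabet
$\U$, and its utility is $I(U;Y)$. For a letter $u$ of positive probability
let
\[
d_u=\|P_{X|U=u}-P_X\|_1\le 2 .
\]
The two privacy criteria of \cite{source} are
\begin{align}
\text{criterion 1:}&\quad P_U(u)\,d_u\le\epsilon\quad\forall u,\label{c1}\\
\text{criterion 2:}&\quad d_u\le\epsilon\quad\forall u.\label{c2}
\end{align}
Let $h^i_\epsilon$ be the supremum of the utility under criterion $i$, and
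let $g^i_\epsilon$ be the supremum when the Markov chain $X-Y-U$ is also
required. We write $h^i_{\epsilon,N}$ and $g^i_{\epsilon,N}$ when, in
addition, $|\U|\le N$.

The assertions of \cite[Theorem~2]{source} are
\begin{align}
L^1_{g_1}(\epsilon)&\le g^1_\epsilon\le h^1_\epsilon,\label{easy}\\
\max\{L^1_{h_1}(\epsilon),L^2_{h_1}(\epsilon)\}&\le h^1_\epsilon
 \qquad\text{for }0\le\epsilon\le\sqrt{2I},\label{lower}\\
g^1_\epsilon&\le U_{g_1}(\epsilon)
 =H(Y|X)+\frac{\epsilon|\X||\Y|}{\min P_X},\label{upper}
\end{align}
where, with $\alpha=\epsilon^2/(2H(X))$,
\begin{align*}
L^1_{h_1}(\epsilon)&=H(Y|X)+\frac{\epsilon^2}{2}-H(X|Y),\\
L^2_{h_1}(\epsilon)&=H(Y|X)+\frac{\epsilon^2}{2}-\alpha H(X|Y)
 -(1-\alpha)\bigl(\log(I+1)+4\bigr).
\end{align*}

\begin{remark}
The inequalities \eqref{easy} hold by definition. Indeed,
$L^1_{g_1}(\epsilon)$ denotes the utility of a kernel $P_{U|Y}$ that a linear
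program returns for small $\epsilon$. That program imposes
$P_U(u)(P_{X|U=u}-P_X)=\epsilon J_u$ with $\|J_u\|_1\le1$, which is
\eqref{c1}. Thus only \eqref{lower} and \eqref{upper} need attention.
\end{remark}

\section{Main Results}
We begin with two lemmas, one for the lower bounds and one for the upper
bounds. Let
\[
\Delta=\min\{H(X|Y),\ \log(I+1)+4\}.
\]

\begin{lemma}\label{map}
There is a mechanism whose output $F$ is independent of $X$, takes at most
$|\X|(|\Y|-1)+1$ values, and satisfies
\[
H(Y|X,F)=0,\qquad H(Y|F)\le I+\Delta .
\]
\end{lemma}

\begin{proof}
Call a random map $F:\X\to\Y$, independent of $X$, \emph{admissible} if
$F(x)\sim P_{Y|X=x}$ for every $x$. Setting $Y=F(X)$ then gives the joint law
$P_{XY}$, so $F$ defines a mechanism. Admissible maps exist, since the values
$F(x)$ can be drawn independently. Their laws form a polytope given by
non-negativity and $|\X|(|\Y|-1)+1$ equations, and
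\[
H(Y|F)=\sum_f P_F(f)\,H(f(X))
\]
is linear on it. Choose a minimizing vertex, and let $\eta$ be the minimum.
A vertex has at most as many non-zero entries as there are equations, and
clearly $\eta\le H(X)=I+H(X|Y)$. It remains to prove the logarithmic bound.

\emph{Step 1: overwrite $F$ once.} Let $r(x,y)=P_{Y|X}(y|x)/P_Y(y)$ and
$K=\max r$. Draw $Z\sim P_Y$ and $V$ uniform on $[0,K]$, with $X,F,Z,V$
independent, and define
\[
F'(x)=\begin{cases}Z,&V<r(x,Z),\\ F(x),&\text{otherwise,}\end{cases}
\qquad B=\mathbf 1\{V<r(X,Z)\}.
\]
For all $x$ and $y$ we have
\begin{equation}\label{accept}
\Pr\{V<r(x,Z),\,Z=y\}=P_{Y|X}(y|x)/K .
\end{equation}
So each value $F(x)$ is overwritten with the same probability $1/K$, and by a
sample of $P_{Y|X=x}$. Hence $F'$ is admissible, $B$ is independent of
$(X,F)$, and
\[
\eta\overset{(a)}{\le}H(F'(X)|F,Z,V)
\le H(B|V)+H(F'(X)|F,Z,B)
\overset{(b)}{\le}H(B|V)+\Bigl(1-\frac1K\Bigr)\eta .
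\]
Here (a) is the minimality of $\eta$, since its right side equals
$\sum_fP_{F'}(f)H(f(X))$. For (b), note that $F'(X)=Z$ when $B=1$, that
$F'(X)=F(X)$ when $B=0$, and that $H(F(X)|F,B=0)=\eta$. Rearranging gives
\begin{equation}\label{onebit}
\eta\le K\,H(B|V).
\end{equation}

\emph{Step 2: bound the entropy of the bit.} We work in nats and put
$m=I+\ln2$. Since $\E[1/r(X,Y)]\le1$, Jensen's inequality gives
\begin{equation}\label{jensen}
\E\ln\bigl(1+r(X,Y)\bigr)=I+\E\ln\bigl(1+1/r(X,Y)\bigr)\le m .
\end{equation}
The function $w(v)=\frac1m(1+v)^{-1-1/m}$ is a decreasing probability density
on $[0,\infty)$. Predict $B=1$ with probability $w(V)/(1+w(V))$. Entropy is
at most cross-entropy, so \eqref{onebit} yields
\begin{align*}
\eta&\le K\,\E\ln\bigl(1+w(V)\bigr)-K\,\E[B\ln w(V)]\\
&\overset{(c)}{\le}1-\E\ln w\bigl(r(X,Y)\bigr)
\overset{(d)}{\le}m+\ln m+2 .
\end{align*}
In (c), the first term is at most $K\,\E w(V)\le1$. For the second term,
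given $B=1$ we have $V<r(X,Z)$, and $(X,Z)\sim P_{XY}$ by \eqref{accept}.
Step (d) is \eqref{jensen}.

Thus $\eta\le I+\ln(I+1)+2+\ln 2$ in nats. In bits, the bound (d) reads
$\eta\le I+\log_2(I+1)+\log_2(2e^2\ln2)$. Both constants are below $3.4$.
\end{proof}

\begin{remark}
Random maps are the usual way to view the FRL \cite{nit}. The overwriting is
one round of rejection sampling, and coding the acceptance bit given the
shared randomness is the idea of the ring toss code \cite{ring}. The density
$w$ is a continuous form of the power-law code in \cite{sfrl}. A similar
density appears in \cite{optimal}, and an estimate like \eqref{jensen} in
\cite{pointwise}. What is new, to our knowledge, is the use of minimality to
obtain \eqref{onebit}, so that the sampler never has to be run.
\end{remark}

The next lemma is the converse argument of \cite{source}, stated once for
both criteria.

\begin{lemma}\label{converse}
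Every mechanism satisfies
\[
I(U;Y)\le H(Y|X)+\frac{1}{\min P_X}\sum_uP_U(u)\,d_u^2 .
\]
\end{lemma}

\begin{proof}
For distributions $P$ and $Q$ on a finite set, with $Q$ positive,
\begin{equation}\label{kl}
D(P\|Q)\le\frac{2\|P-Q\|_2^2}{\min Q},\qquad
2\|P-Q\|_2^2\le\|P-Q\|_1^2 .
\end{equation}
The first inequality follows from $\ln t\le t-1$ and $\log e\le2$. The second
holds because $P-Q$ sums to zero, so that $2\|P-Q\|_\infty\le\|P-Q\|_1$. Now
apply \eqref{kl} to each term of the sum in
\[
I(U;Y)\le I(U;Y|X)+I(U;X)\le H(Y|X)+\sum_uP_U(u)D(P_{X|U=u}\|P_X).\qedhere
\]
\end{proof}

\subsection{Lower and upper bounds on $g^1_\epsilon$ and $h^1_\epsilon$}
The following theorem contains \eqref{lower} and the corrected form of
\eqref{upper}.

\begin{theorem}\label{main}
For every $\epsilon>0$,
\begin{equation}\label{exact}
g^1_\epsilon=h^1_\epsilon=H(Y).
\end{equation}
For $0\le\epsilon\le\sqrt{2I}$,
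\begin{equation}\label{newlower}
h^1_\epsilon\ge H(Y|X)+\frac{\epsilon^2}{2}-\Delta
\ge\max\{L^1_{h_1}(\epsilon),L^2_{h_1}(\epsilon)\}.
\end{equation}
For every $\epsilon\ge0$ and $N\ge1$,
\begin{equation}\label{newupper}
g^1_{\epsilon,N}\le h^1_{\epsilon,N}\le H(Y|X)+\frac{2N\epsilon}{\min P_X}.
\end{equation}
In particular, $g^1_{\epsilon,|\Y|}\le U_{g_1}(\epsilon)$. For $\epsilon=0$,
no restriction on $|\U|$ is needed.
\end{theorem}

\begin{proof}
For $\epsilon>0$, disclose $U=(Y,S)$, where $S$ is independent of $(X,Y)$ and
uniform on $k\ge2/\epsilon$ values. Then $X-Y-U$ holds,
$P_U(u)d_u\le2/k\le\epsilon$, and the utility takes its largest possible
value $H(Y)$. This proves \eqref{exact}.

The first inequality in \eqref{newlower} follows from Lemma~\ref{map} if
$\epsilon=0$. If $\epsilon>0$, it follows from \eqref{exact}, because
$H(Y)=H(Y|X)+I\ge H(Y|X)+\epsilon^2/2$. The second inequality holds because
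$0\le\alpha\le1$ and the minimum of two numbers is at most any convex
combination of them.

Finally, \eqref{c1} gives $P_U(u)d_u^2\le2\epsilon$ for each $u$, so the
upper bounds follow from Lemma~\ref{converse} and $2\le|\X|$.
\end{proof}

\begin{remark}
By \eqref{exact}, the unrestricted bound \eqref{upper} fails exactly when
$0<\epsilon<I\min P_X/(|\X||\Y|)$. The faulty step is
\cite[Proposition~5]{source}, according to which $|\U|\le|\Y|$ causes no
loss. The usual cardinality reduction keeps the posteriors and changes the
weights $P_U(u)$. This preserves \eqref{c2} but need not preserve \eqref{c1}.
\end{remark}

The mechanisms of \cite{source} also have bounded alphabets and satisfy
$I(X;U)=\epsilon^2/2$. Theorem~\ref{main} does not require these properties,
but time sharing, as in \cite{nonzero}, recovers them. So the lower bound
does not depend on splitting letters.

\begin{proposition}\label{share}
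For $0\le\epsilon\le\sqrt{2I}$, there is a mechanism with at most
$|\X|(|\Y|-1)+|\Y|+1$ letters that satisfies \eqref{c1}, $H(Y|X,U)=0$,
$I(X;U)=\epsilon^2/2$ and $I(U;Y)\ge H(Y|X)+\epsilon^2/2-\Delta$.
\end{proposition}

\begin{proof}
Choose $\beta\in[0,1]$ with $\beta I=\epsilon^2/2$. Using an independent
coin, disclose $Y$ with probability $\beta$, and otherwise disclose the map
$F$ of Lemma~\ref{map}. The output reveals the coin, so $I(X;U)=\beta I$ and
$H(Y|U)=(1-\beta)H(Y|F)\le I-\beta I+\Delta$. Pinsker's inequality
$\|P-Q\|_1^2\le2D(P\|Q)$ gives
\begin{equation}\label{pinsker}
P_U(u)d_u\le\|P_{XU}-P_XP_U\|_1\le\sqrt{2I(X;U)}=\epsilon
\end{equation}
for every $u$.
\end{proof}

\subsection{Lower and upper bounds on $g^2_\epsilon$ and $h^2_\epsilon$}
We first recall the quantities in \cite[Theorem~3]{source}. Let $A=P_{X|Y}$
have full row rank. For a set $\Omega\subset\Y$ that indexes an invertible
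submatrix $A_\Omega$, let $v_\Omega(p)$ be the solution of $Av=p$ that
vanishes outside $\Omega$, and put $t_\Omega=v_\Omega(P_X)$. If $p$ is a
distribution, the entries of $v_\Omega(p)$ sum to one, since each column of
$A$ does. Let $\Omega^1$ be the family of sets $\Omega$ on which $t_\Omega$
is positive, and define
\[
\tau=\min_{\Omega\in\Omega^1,\,y\in\Omega}t_\Omega(y)\le\frac1{|\X|},\qquad
\sigma=\max_{\Omega\in\Omega^1}\|A_\Omega^{-1}\|_2,\qquad
\epsilon_2=\frac\tau\sigma .
\]
In \cite{source}, these quantities are written with a matrix $M=GA$, where
the invertible factor $G$ cancels.

The approximation used there is that of \cite[Theorem~2]{disclosure}. It is
defined under the assumption that every non-negative $t_\Omega$ is positive
on $\Omega$, and we keep this setting. Call a mechanism \emph{basic} if it
satisfies $X-Y-U$, \eqref{c2} and $|\U|\le|\Y|$, and each letter $u$ is
assigned a set $\Omega_u\in\Omega^1$ containing the support of $P_{Y|U=u}$.
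Then $\app$ is the maximum, over basic mechanisms, of
\[
\tilde I(U)=H(Y)+\sum_uP_U(u)\sum_{y\in\Omega_u}
P_{Y|U}(y|u)\log t_{\Omega_u}(y),
\]
and $L^1_{g_2}(\epsilon)$ is the true utility of a maximizer. The next lemma
is the reduction to extreme points of \cite{perfect,disclosure}, proved on
the whole range $\epsilon\le\epsilon_2$.

\begin{lemma}\label{basic}
For $0\le\epsilon\le\epsilon_2$, the supremum defining $g^2_\epsilon$ can be
restricted to basic mechanisms.
\end{lemma}

\begin{proof}
See Appendix~A.
\end{proof}

\begin{theorem}\label{second}
For every $P_{XY}$ and $\epsilon\ge0$,
\[
g^2_\epsilon\le h^2_\epsilon\le H(Y|X)+\frac{\epsilon^2}{\min P_X}.
\]
In the setting above, for $0\le\epsilon\le\epsilon_2$,
\[
\app\le L^1_{g_2}(\epsilon)\le g^2_\epsilon
\le\app+\frac1{|\X|}\Bigl(\frac{\epsilon}{\epsilon_2}\Bigr)^2 .
\]
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{converse} with $d_u\le\epsilon$. For a basic
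mechanism, the approximation error is exactly
\[
I(U;Y)-\tilde I(U)=\sum_uP_U(u)\,D(P_{Y|U=u}\|t_{\Omega_u}).
\]
On $\Omega_u$ we have
$P_{Y|U=u}-t_{\Omega_u}=A_{\Omega_u}^{-1}(P_{X|U=u}-P_X)$. By \eqref{kl},
each divergence therefore lies between $0$ and
$\sigma^2\epsilon^2/\tau=\tau(\epsilon/\epsilon_2)^2$. The second claim now
follows from $\tau\le1/|\X|$ and Lemma~\ref{basic}.
\end{proof}

For $\epsilon<\epsilon_2/2$, the error term is less than $1/(4|\X|)$. The
error terms in \cite[Theorem~3]{source} are $3/4$ on this range and
$\frac{1}{2(2\sqrt{|\X|}-1)^2}+\frac1{4|\X|}$ on the smaller range
$\epsilon<\epsilon_2/(2\sqrt{|\X|})$. Hence Theorem~\ref{second} implies
that theorem.

\subsection{Special case: $X$ is a function of $Y$}
Here $\Delta=0$, and every mechanism satisfies $X-Y-U$. Theorem~\ref{main}
gives $g^1_0=H(Y|X)$ and $g^1_\epsilon=H(Y)$ for $\epsilon>0$. The asymptotic
optimality claimed after \cite[Corollary~2]{source} thus fails for
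unrestricted alphabets. It holds once the alphabet is restricted.

\begin{corollary}
If $H(X|Y)=0$ and $0\le\epsilon\le\sqrt{2I}$, then
\[
H(Y|X)+\frac{\epsilon^2}{2}\le g^1_{\epsilon,|\Y|}\le U_{g_1}(\epsilon),
\]
and both bounds tend to $g^1_0=H(Y|X)$ as $\epsilon\to0$.
\end{corollary}

\begin{proof}
We only have to reduce the mechanism of Proposition~\ref{share} to $|\Y|$
letters. Its posteriors lie in the compact set $\mathcal T$ of distributions
on $\Y$ under which $X$ determines $Y$. This set is connected: each member is
joined to a point mass by a segment in $\mathcal T$, and so are any two point
masses with different values of $X$.

By the Fenchel--Eggleston theorem \cite[Appendix~A]{nit}, a point in the
convex hull of a connected compact subset of $\mathbb R^n$ is a mixture of at
most $n$ of its points. Apply this to the image of $\mathcal T$ under
$v\mapsto(v_1,\dots,v_{|\Y|-1},H(v))$. We obtain at most $|\Y|$ posteriors in
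$\mathcal T$ that reproduce $P_Y$ and $H(Y|U)$. Both mechanisms have
$H(X|U)=H(Y|U)$, so $I(X;U)$ is unchanged as well, and \eqref{pinsker} still
applies.
\end{proof}

\subsection{Example}
Let $Y$ be uniform on $\{1,2,3,4\}$ and let $X=Y\bmod2$. Then $|\X|<|\Y|$ and
$P_{X|Y}$ has full row rank, as assumed in \cite{source}. Take $U=(Y,S)$,
where $S$ is independent of $Y$ and uniform on eight values. Every letter has
$P_U(u)=1/32$ and $d_u=1$, so \eqref{c1} holds with $\epsilon=1/32$. The
utility is $2$ bits, whereas $U_{g_1}(1/32)=1.5$ bits. In nats the two values
are $2\ln2$ and $\ln2+1/2$. Hence \eqref{upper} fails in either unit.

\section*{Appendix A}
Let $p$ be a distribution with $\|p-P_X\|_1\le\epsilon_2$, and let
$\mathbb S(p)=\{v\ge0:Av=p\}$. For $\Omega\in\Omega^1$ we have
$\|v_\Omega(p)-t_\Omega\|_2\le\sigma\epsilon_2=\tau$, so
$v_\Omega(p)\in\mathbb S(p)$.

We claim that every $v\in\mathbb S(p)$ is a mixture of these vectors. The
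argument is the standard one for the stability of an optimal basis in linear
programming. Given $c\in\mathbb R^{|\Y|}$, minimize the linear form $c^T$
over the polytope $\mathbb S(P_X)$. The minimum is attained at a vertex,
which by assumption is $t_\Omega$ for some $\Omega\in\Omega^1$. The vector
$z=v-v_\Omega(p)$ satisfies $Az=0$ and is non-negative outside $\Omega$.
Hence $t_\Omega+sz\in\mathbb S(P_X)$ for small $s>0$, which forces
$c^Tv\ge c^Tv_\Omega(p)$. No hyperplane therefore strictly separates $v$ from
$\{v_\Omega(p):\Omega\in\Omega^1\}$, and the claim follows.

Now let $U$ be feasible for $g^2_\epsilon$. We may take $\U$ finite, since
merging all but finitely many letters preserves \eqref{c2} and loses
arbitrarily little utility. By the claim, each posterior $P_{Y|U=u}$ can be
split into the posteriors $v_\Omega(P_{X|U=u})$, $\Omega\in\Omega^1$. The new
posteriors still average to $P_Y$, so they define a kernel from $Y$. They
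induce the same posteriors of $X$, so \eqref{c2} is preserved. By concavity
of entropy, the utility does not decrease.

Finally, fix these posteriors and maximize the utility over their weights,
subject to the average being $P_Y$. This is a linear program with $|\Y|$
equations. An optimal vertex has at most $|\Y|$ non-zero weights and is thus
a basic mechanism. \hfill$\square$

\end{document}
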